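# Stochastic Analog Networks and the Entropy of Their Noise

Claude

*Autonomous unpublished manuscript*

Siegelmann proved that recurrent networks with rational weights and coins of real bias compute, in polynomial time, the class BPP with logarithmic prefix advice. This paper extends that theorem from coins to analog noise, and identifies the logarithm as a metric entropy. Let the noise law be chosen from a closed convex family that is well approximated by histograms. Then a single noise line delivers as much advice as the entropy of the family. If linear optimization over the family is feasible, the networks compute exactly the corresponding advice class, which is Siegelmann's class if and only if the family is finite dimensional. For example, analytic densities on an interval give advice of length $\log^2 n$, and bounded noise blurred by a Gaussian gives $\log^2 n/\log\log n$. Every regular growth rate between logarithmic and polynomial occurs, and the classes form a strict hierarchy that ends at P/poly. For nonconvex families that include the coins, we determine exactly which of these advice classes can be simulated.

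## 1. INTRODUCTION

This paper asks how much computational power a finite recurrent network can draw from a fixed source of noise. A source supplies random choices. It also supplies information, since its law is a mathematical object of infinite precision that can be learned by sampling.

For binary sources the question was answered by Siegelmann [Sie99]. The law of a coin is one real number, and polynomially many tosses reveal logarithmically many of its digits. The law of an analog signal may have infinitely many parameters, each visible at a different sample size. We show that their combined value is measured by one geometric quantity.

### 1.1. *Analog Recurrent Networks*

A network has a state $x(t)$ of fixed dimension, with $x(0)=0$ and

$$x(t+1)=\sigma\big(Ax(t)+Bu(t)+B'\xi(t)+c\big).$$

Here $u(t)$ is the input, $\xi(t)$ is the noise, and $\sigma(y)=\min(1,\max(0,y))$ acts on each coordinate. Without noise, polynomial-time networks compute P when the weights are rational [SS95], and P/poly when they are real [SS94]. All weights in this paper are rational.

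### 1.2. *Main Results*

Let $\mathcal F$ be a family of noise laws, and let $H(n)$ be the number of bits needed to specify one of them to within $1/n$. Under the hypotheses of Theorem 1, we prove that polynomial-time networks with noise from $\mathcal F$ compute exactly

$$\mathrm{BPP}/\!/H*,$$

that is, BPP with prefix advice of length $O(H(n^{O(1)}))$. For coins $H(n)=\log n+O(1)$, which gives the main theorem of [Sie99, Theorem 2].

The lower bound requires no computability assumption on $\mathcal F$. This raises two difficulties. One law must serve all input lengths, and the network does not know which statistics of that law carry information. We handle both by writing an infinite linked list into the law. The probability of each event on the list encodes a piece of advice and the name of the next event.

### 1.3. *Related Models*

The closest later work refines the logarithmic class from within. Cabessa and Strozecki [CS23] obtain a hierarchy between BPP and BPP/log∗ by restricting the Kolmogorov complexity of the bias. Beggs, Cortez, Costa, and Tucker study stochastic physical oracles [BCCT18], and obtain a hierarchy within the logarithmic class by counting oracle calls [BCCT17]. Real probabilities under space bounds are treated in [AD11, FD26].

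At the other extreme, Pérez-Guijarro [PG24] shows that samples from a distribution chosen freely for each input length give P/poly. We know of no earlier exact characterization of fixed noise sources whose power lies strictly between these two levels.

In the models of [MO98, MS99], analog noise disturbs the whole state, and only regular languages survive. Here, as in [Sie99], the neurons are exact and the noise enters on designated lines.

Our proofs borrow several ideas:

- the maximal-volume principle [GT01];
- the relation between entropy and coordinate cubes [MV03];
- the analysis of greedy subspace approximation [DPW13];
- the embedding of messages in residues [CW01];
- the use of extractors on objects of positive dimension [FHP+06].

### 1.4. *Organization of the Paper*

Section 2 introduces the advice classes and Section 3 the model. The theorems are stated in Section 4. Section 5 relates networks to Turing machines. Sections 6, 7, and 8 treat convex families, general families, and particular kinds of noise.

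## 2. PRELIMINARIES: COMPUTATIONAL CLASSES

### 2.1. *Growth Rates*

Logarithms are binary and $n\ge2$. For nondecreasing functions, write $g\preceq h$ if $g(n)\le c\,h(n^c)$ for some integer $c$ and all large $n$. Write $g\asymp h$ if $g\preceq h\preceq g$.

Call $g$ *admissible* if it is polynomially bounded and $g(n)/\log n$ is nondecreasing and at least 1. Then $g(n^k)\ge k\,g(n)$. Functions given by formulas may be adjusted at finitely many arguments.

We use the scales $m_j=2^{2^j}$. Let $j(n)$ be the least $j\ge0$ with $m_j\ge n$, so that $m_{j(n)}\le n^2$.

### 2.2. *Prefix Advice*

**DEFINITION 2.1.** A language $L$ belongs to $\mathrm{BPP}/\!/g*$ if there are a probabilistic polynomial-time machine $\mathscr M$ and strings $a_2,a_3,\dots$ such that:

1. each $a_n$ is a prefix of $a_{n+1}$, and $|a_n|\preceq g(n)$;
2. whenever $|w|\le n$, the computation $\mathscr M(w,a_n)$ decides whether $w\in L$ with probability at least $2/3$.

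The double slash, as in [BCCT17], indicates that the error must be bounded only for the correct advice. This is what the simulation in [Sie99, Lemma 6.3] provides, and it is how we read the class called BPP/log∗ there.

The class depends only on the $\asymp$-class of $g$. By Adleman's argument [Adl78], it is contained in P/poly for polynomially bounded $g$, with equality when $g\asymp n$. The next lemma is the usual device of doubly exponential scales; compare [BHM92].

**LEMMA 2.2.** *Let $\rho\ge1$ be nondecreasing, and let $b_0,b_1,\dots$ be strings with $|b_j|=O(2^j\rho(m_j^c))$ for a constant $c$. Suppose that a probabilistic polynomial-time machine decides $L$ with bounded error, given $w$ and $b_{j(|w|)}$. Then $L\in\mathrm{BPP}/\!/(\rho\cdot\log)*$.*

*Proof.* Let $a_n$ list $b_0,\dots,b_{j(n)}$ in self-delimiting form. Its length is $O(\rho(n^{2c})\log n)$. ∎

## 3. STOCHASTIC NETWORKS

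### 3.1. *The Model*

Fix $d\ge1$. A *law* is a Borel probability measure on $[0,1]^d$. A *coin* is a law concentrated on the two points $(0,\dots,0)$ and $(1,\dots,1)$.

**DEFINITION 3.1.** A network *with noise from* $\mathcal F$ has finitely many stochastic lines, with fixed laws $\mu_1,\dots,\mu_s\in\mathcal F$. At every step, line $i$ carries a sample of $\mu_i$. All samples are independent.

Input and output each use a data channel and a validation channel, as in [SS95]. A run *answers* $b\in\{0,1\}$ at time $t$ if the output validation neuron is 0 before $t$ and 1 at $t$, and the output data neuron equals $b$ at $t$.

**DEFINITION 3.2.** $\text{S-net}[\mathcal F]$ is the class of languages $L$ for which there are a rational network with noise from $\mathcal F$ and a polynomial $T$ with the following property. On each input $w$, with probability at least $2/3$, the network answers correctly within time $T(|w|)$.

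A run that gives no answer counts as an error. This convention is needed for continuous noise, because the state depends continuously on the noise. With coins, the networks we construct answer on every run.

We write $\|\cdot\|$ for the total variation norm, which for densities is the $L^1$ norm. Closedness and distance refer to this norm, and $\mathcal F^s$ carries the maximum metric. If every $\mu_i$ is moved by at most $\delta$, then for any event $E$ determined by the first $T$ steps,

$$|\Pr(E)-{\Pr}'(E)|\le sT\delta. \tag{1}$$

### 3.2. *Families of Noise*

Three properties of a family will matter.

*Size.* The *entropy* $H_{\mathcal F}(n)$ is the logarithm of the least number of sets of diameter at most $1/n$ that cover $\mathcal F$.

*Regularity.* A line that always carries the same real number acts as a real weight. To separate statistical information from such exact constants, we require that laws be well approximated by histograms.

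A *resolution* is a power of two $N\ge2$. Partition $[0,1]$ into $\{0\}$, $\{1\}$, and the $N$ intervals $((i-1)/N,i/N]\cap(0,1)$. Products of these sets are the *cells* of resolution $N$. Their number is always denoted by $M=(N+2)^d$.

The *histogram* $h_N\mu\in\mathbb R^M$ lists the masses of the cells. For $v\in\mathbb R^M$, the measure $S_Nv$ spreads mass $v_Q$ uniformly over each cell $Q$. Thus $\|h_N\nu\|_1\le\|\nu\|$ and $\|S_Nv\|=\|v\|_1$.

**DEFINITION 3.3.** $\mathcal F$ is *tame* if there are $C,\gamma>0$ such that

$$\|\mu-S_Nh_N\mu\|\le CN^{-\gamma}$$

for all $\mu\in\mathcal F$ and all resolutions $N$.

The coins form a tame family. So does any family of densities with a common Hölder bound. A tame family is totally bounded, so a closed tame family is compact.

*Presentation.* An exact upper bound needs some algorithmic access to the family, although its individual members may be noncomputable.

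**DEFINITION 3.4.** $\mathcal F$ is *effective* if a deterministic algorithm does the following. Given $N$, an integer $k\ge1$, and a rational $y\in[-1,1]^M$, it returns a rational vector $v$ within $\ell_1$-distance $1/k$ of $h_N\mathcal F$, such that

$$\langle y,v\rangle\ge\sup_{\mu\in\mathcal F}\langle y,h_N\mu\rangle-1/k.$$

Its time is polynomial in $N$, $k$, and the length of $y$.

By doubling $k$ and rounding, we may assume that the entries of $v$ are multiples of $1/(kM)$. The coins are effective, since it suffices to compare two extreme laws.

## 4. THE MAIN RESULTS

### 4.1. *Convex Families*

**THEOREM 1.** *Let $\mathcal F$ be a closed, convex, tame family with more than one member, and let $H=H_{\mathcal F}$.*

(a) $\mathrm{BPP}/\!/H*\subseteq\text{S-net}[\mathcal F]$, *and one stochastic line suffices.*

(b) *If $\mathcal F$ is effective, then* $\text{S-net}[\mathcal F]=\mathrm{BPP}/\!/H*$.

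(c) *Whether or not $\mathcal F$ is effective, an admissible $g$ satisfies* $\mathrm{BPP}/\!/g*\subseteq\text{S-net}[\mathcal F]$ *if and only if $g\preceq H$.*

**COROLLARY 4.1.** *For an effective family as in Theorem 1,* $\text{S-net}[\mathcal F]=\mathrm{BPP}/\!/\log*$ *if and only if $\mathcal F$ is finite dimensional.*

### 4.2. *General Families*

Without convexity we replace covering numbers by a mass distribution condition, of the kind that characterizes Hausdorff dimension. Say that $\mathcal F$ *carries* $g$ if there are integers $s,c\ge1$ and a Borel probability measure $P$ on $\mathcal F^s$ such that, for all large $n$,

$$P(E)\le2^{-g(n)}\quad\text{for every Borel set }E\text{ of diameter at most }n^{-c}. \tag{2}$$

**THEOREM 2.** *Let $\mathcal F$ be a closed tame family containing the coins, and let $g$ be admissible. Then* $\mathrm{BPP}/\!/g*\subseteq\text{S-net}[\mathcal F]$ *if and only if $\mathcal F$ carries $g$.*

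### 4.3. *Particular Families*

**THEOREM 3.** *The equality* $\text{S-net}[\mathcal F]=\mathrm{BPP}/\!/g*$ *holds in each of the following cases.*

(a) *Fix a rational $\tau>0$. The family $\mathcal F$ consists of the laws of $\sigma(X+\tau Z)$, where $X$ is an arbitrary random vector in $[0,1]^d$ and $Z$ is an independent standard Gaussian vector. Here $g(n)=\log^{d+1}n/(\log\log n)^d$.*

(b) *The family $\mathcal F$ consists of the laws with a real-analytic density on the closed cube. Here $g(n)=\log^{d+1}n$.*

(c) *The function $g$ is any admissible function, and $p\ge1$ is any integer. Here $\mathcal F$ is a suitable closed, convex, tame family of $C^p$ densities on $[0,1]$, with $H_{\mathcal F}\asymp g$.*

By Theorems 1(c) and 3(c), for admissible $g$ and $g'$ we have $\mathrm{BPP}/\!/g*\subseteq\mathrm{BPP}/\!/g'*$ exactly when $g\preceq g'$. Hence the classes in Table I increase strictly.

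**TABLE I.** The Power of Rational Networks with Scalar Noise

| Noise | Polynomial-time class |
|---|---|
| Coins [Sie99] | $\mathrm{BPP}/\!/\log*$ |
| Bounded noise blurred by a Gaussian | $\mathrm{BPP}/\!/(\log^2/\log\log)*$ |
| Analytic densities | $\mathrm{BPP}/\!/\log^2*$ |
| The $C^p$ densities of Theorem 3(c), with $g(n)=n\log n$ | P/poly |

*Remark* 4.2. Effectiveness cannot be omitted from Theorem 1(b). By Theorems 1(a) and 3(c), one line with some $C^1$ density $\mu$ recognizes a language outside $\mathrm{BPP}/\!/\log*$. The segment joining $\mu$ to another $C^1$ density is closed, convex, and tame, yet its entropy is logarithmic.

## 5. NETWORKS AND SAMPLING MACHINES

In this section $\mu_1,\dots,\mu_s$ belong to a tame family.

**LEMMA 5.1.** *Suppose that a network with these laws recognizes $L$ in polynomial time. Then there are an integer $c$ and a probabilistic polynomial-time machine that decides $L$ with bounded error, given $w$ and rational vectors $v_1,\dots,v_s$ with*

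$$\|v_i-h_N\mu_i\|_1\le1/N,\qquad N=m_{j(|w|)}^{\,c}.$$

*Proof.* Let $T=T(|w|)$ be the time bound. Choose $c$ so that $sT(CN^{-\gamma}+3/N)\le1/100$ for all $w$.

Replace the negative entries of $v_i$ by zero and normalize. The result is within $2/N$ of $h_N\mu_i$. With fair coins the machine can therefore sample cells from a distribution $v_i'$ within $3/N$ of $h_N\mu_i$. Further fair coins give as many digits as desired of a sample of $S_Nv_i'$. By (1), the network driven by these laws answers correctly with probability at least $2/3-1/100$.

The update map is Lipschitz. Hence truncating the noise to $O(T)$ digits changes every activation up to time $T$ by less than $1/4$. The machine simulates the truncated run exactly, using rationals of $O(T)$ bits. When the validation neuron first exceeds $1/2$, it outputs the rounded data neuron. A majority vote reduces the error. ∎

A *sampling machine* is a deterministic Turing machine with one additional instruction. Given $i$ and a resolution $N$ in binary, the instruction returns the cell of resolution $N$ that contains a fresh sample of $\mu_i$.

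**LEMMA 5.2.** *If a polynomial-time sampling machine decides $L$ with error at most $1/4$, then a network with the same $s$ laws recognizes $L$ in polynomial time. If some $\mu_i$ is not a point mass, the machine may also use fair coins.*

*Proof.* By [SS95], a rational network can simulate the tapes and the finite control, with binary neurons representing the control state. For a binary signal $e$ and $z\in[0,1]$, we have $\sigma(z+e-1)=ez$. Using such gates, the control can load a sample into $d$ neurons, hold or copy their values, and apply fixed saturated affine maps to them. The loading times depend only on earlier noise, so the loaded samples are independent and have the correct laws.

Let $r$ be a loaded coordinate, and let $t$ be an even integer to be chosen below.

- Iterating $y\mapsto\sigma(2y)$ for $t$ steps from $r$ gives 0 if $r=0$, and gives 1 if $r\ge2^{-t}$. The same test on $1-r$ detects $r=1$.
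- Iterating $y\mapsto\sigma(2y-1/2)$ for $t$ steps from $r$ gives the first binary digit $b$ of $r$, provided $|r-1/2|\ge2^{-t}$. We then set $r\leftarrow\sigma(2r-b)$ and repeat, extracting $\log N$ digits in all.

These tests return exact bits and identify the cell, unless some coordinate lies in $(0,1)$ within $2^{-t}$ of a multiple of $1/N$.

Apply tameness at resolution $N'=2^{t/2}$. Under $S_{N'}h_{N'}\mu_i$, each coordinate has density at most $N'$ on $(0,1)$. So the exceptional event has probability at most

$$2dN2^{-t/2}+C2^{-\gamma t/2}.$$

If the machine runs for $T$ steps, then $N\le2^T$. A suitable $t=O(T)$ makes the total failure probability at most $1/50$.

Finally, a law that is not a point mass gives some cell a mass strictly between 0 and 1. Apply von Neumann's procedure [vN51] to that cell, with $O(T)$ trials per toss. This simulates all the fair coins with total error at most $1/50$. ∎

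## 6. CONVEX FAMILIES

Except in Lemma 6.4, the family $\mathcal F$ in this section is as in Theorem 1.

### 6.1. *Entropy and Cubes*

All cubes are closed and axis-parallel. Let $D(n)$ be the largest $r$ for which there are cells $Q_1,\dots,Q_r$, of a common resolution at most $n$, such that

$$\{(\mu(Q_1),\dots,\mu(Q_r)):\mu\in\mathcal F\}$$

contains a cube of side $1/n$.

The function $D$ is nondecreasing. We have $D(n)\le n$, because the masses of distinct cells sum to at most 1. Also $D(n)\ge1$ for large $n$, because two members of $\mathcal F$ differ on some cell and $\mathcal F$ is convex.

**LEMMA 6.1.** *Let $K=h_N\mathcal F$, and let $1/\eta$ be a positive integer. There are points $x_0,\dots,x_r\in K$, with*

$$r\le\min\{M,\ D((M+1)^3/\eta)\},$$

*such that every $x\in K$ satisfies, for some $t\in[-1,1]^r$,*

$$\Big\|x-x_0-\sum_{i=1}^r t_i(x_i-x_0)\Big\|_\infty\le\eta .$$

*Proof.* Choose $r\ge0$, points $x_0,\dots,x_r\in K$, and a set $I$ of $r$ coordinates so as to maximize $\eta^{-r}|\det A|$. Here $A$ has the columns $(x_i-x_0)_I$, and the empty determinant is 1. The maximum exists by compactness. It is at least 1, so $A$ is invertible.

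Given $x\in K$, put $t=A^{-1}(x-x_0)_I$. Replacing $x_i$ by $x$ multiplies the determinant by $t_i$, so $|t_i|\le1$.

The residual $e=x-x_0-\sum t_i(x_i-x_0)$ vanishes on $I$. For $q\notin I$, adjoining the point $x$ and the coordinate $q$ multiplies $|\det A|$ by $|e_q|$. Hence $|e_q|\le\eta$.

It remains to bound $r$. Delete one point $x_i$, with $i\ge1$, and one coordinate. Maximality shows that the resulting minor has absolute value at most $|\det A|/\eta$. Thus every entry of $A^{-1}$ has absolute value at most $1/\eta$.

Now move the centroid of the projected simplex by a vector of maximum norm at most $\eta/(M+1)^3$. Each barycentric coordinate changes by at most $r^2/(M+1)^3\le1/(r+1)$, and so remains nonnegative. The projection of $K$ on $I$ therefore contains a cube of side $\eta/(M+1)^3$. ∎

**LEMMA 6.2.** $H(n)\asymp D(n)\log n$.

*Proof.* A grid of spacing $n^{-2}$ in the cube defining $D(n)$ gives at least $n^{D(n)}$ laws at mutual distance at least $n^{-2}$. Hence $H(2n^2)\ge D(n)\log n$.

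Conversely, take $N=n^{O(1)}$ with $CN^{-\gamma}\le1/(4n)$. Apply Lemma 6.1 with $\eta=1/(12Mn)$, and round each $t_i$ toward zero to a multiple of $\eta$. Every histogram is then within $\ell_1$-distance $M\eta+2r\eta\le1/(4n)$ of one of $(2/\eta+1)^r$ vectors. So every law in $\mathcal F$ is within $1/(2n)$ of the image under $S_N$ of one of these vectors. This gives $H(n)=O(D(n^{O(1)})\log n)$. ∎

### 6.2. *Storing Advice in One Law*

Fix $j_0\ge1$ with $D(m_{j_0})\ge1$.

**LEMMA 6.3.** *Let $b_j$, for $j\ge j_0$, be strings with $|b_j|\le2^jD(m_j)$. There are a law $\mu\in\mathcal F$, not a point mass, and a sampling machine for $\mu$ with the following property. Given $j$, the machine outputs $b_{j_0},\dots,b_j$ with probability at least $0.99$, in time $m_j^{O(1)}$.*

*Proof.* (1) *The list.* At level $j$, choose cells $Q_{j,1},\dots,Q_{j,r_j}$ witnessing $r_j=D(m_j)$. Arrange all these cells in one infinite list, level by level. A cell may appear at several levels.

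Cut $b_j$ into $r_j$ pieces, possibly empty, of length at most $2^j$. The *record* of entry $(j,i)$ contains:

- the $i$th piece;
- a flag telling whether $i=r_j$;
- the name of the next cell on the list.

The next cell has resolution at most $m_j^2$. So the record fits in $\beta2^j$ bits, for an integer $\beta$ depending only on $d$. Regard it as an integer $z_{j,i}\in[0,m_j^\beta)$.

(2) *The law.* Put

$$\alpha=\beta+5,\qquad \lambda_j=m_j^{-\alpha},\qquad \Delta_j=m_j^{-(\alpha+\beta+1)},\qquad \lambda_*=1-\sum_{j\ge j_0}\lambda_j>0 .$$

Let $\mu_*$ be the midpoint of two distinct members of $\mathcal F$. We choose $\mu_j\in\mathcal F$ successively so that the partial sums

$$\nu_j=\lambda_*\mu_*+\sum_{k=j_0}^{j}\lambda_k\mu_k$$

satisfy

$$\nu_j(Q_{j,i})/\Delta_j\in z_{j,i}+m_j^\beta\,\mathbb Z\qquad(1\le i\le r_j). \tag{3}$$

This is possible whatever the earlier choices were. As $\mu_j$ ranges over $\mathcal F$, the vector of left-hand sides fills a cube of side $\lambda_j/(m_j\Delta_j)=m_j^\beta$. Such a cube meets every coset of $m_j^\beta\mathbb Z^{r_j}$.

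Let $\mu=\lim\nu_j$. It belongs to $\mathcal F$, since $\mathcal F$ is closed and convex. It is not a point mass, since $\mu\ge\lambda_*\mu_*$. For every cell $Q$,

$$0\le\mu(Q)-\nu_j(Q)\le\sum_{k>j}\lambda_k\le2m_j^{-2\alpha}=2m_j^{-4}\Delta_j\le\Delta_j/8. \tag{4}$$

(3) *Decoding.* Suppose the machine knows $Q_{k,i}$ and estimates its mass to within $\Delta_k/4$. It divides by $\Delta_k$, rounds to the nearest integer, and reduces modulo $m_k^\beta$. By (3) and (4), the result is $z_{k,i}$, which names the next cell. Only $j_0$ and the first cell need to be built into the program.

The list has at most $\sum_{k\le j}m_k\le2m_j$ entries through level $j$. Use $800m_j\Delta_j^{-2}$ fresh samples for each. By Chebyshev's inequality, an estimate errs by more than $\Delta_j/4$ with probability at most $1/(200m_j)$. Hence all records are read correctly with probability at least $0.99$. A clock enforces the time bound on the other runs. ∎

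*Proof of Theorem* 1(a). Let $L\in\mathrm{BPP}/\!/H*$, with machine $\mathscr M$ and advice $a_n$. By Lemma 6.2, there is an integer $e$ such that

$$|a_n|\le2^eD(n^{2^e})\log n$$

for large $n$. Hence $b_j=a_{m_{j-e}}$ has length at most $2^jD(m_j)$ for all $j$ beyond some $j_1$. Store these strings by Lemma 6.3, leaving the earlier ones empty.

On input $w$, recover $b_j$ for the least $j>j_1$ with $m_{j-e}\ge|w|$. This takes polynomial time. Then run $\mathscr M(w,b_j)$, amplified to error $1/10$. Lemma 5.2 converts the procedure into a network with one line. ∎

### 6.3. *Replacing Noise by Advice*

A small cover of $\mathcal F$ gives short names for its members. For an upper bound, the names must also be decodable in polynomial time. We use coordinates in a subspace of low dimension.

**LEMMA 6.4.** *Let $\mathcal F$ be tame, and let $\rho\ge1$ be nondecreasing. Suppose that from $N$ and a suitable hint of $O(\log N)$ bits one can compute, in time $N^{O(1)}$, at most $\rho(N)$ rational vectors whose span is within $\ell_1$-distance $1/(2N)$ of every point of $h_N\mathcal F$. Then*

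$$\text{S-net}[\mathcal F]\subseteq\mathrm{BPP}/\!/(\rho\cdot\log)*\qquad\text{and}\qquad H_{\mathcal F}\preceq\rho\cdot\log .$$

*Proof.* Exact Gram–Schmidt orthogonalization and scaling by powers of two give, in polynomial time, a rational orthogonal basis of the span with Euclidean lengths in $[1,2]$.

A vector of the span within $1/(2N)$ of a histogram has its coefficients in $[-2,2]$. Rounding them to the nearest multiples of $1/(2M^2N)$ moves the vector by at most $1/(2N)$ in $\ell_1$. Thus $O(\rho(N)\log N)$ bits, including the hint, describe any histogram to within $1/N$. The description can be decoded in polynomial time.

The inclusion follows from Lemmas 5.1 and 2.2. The entropy bound follows by counting descriptions and using tameness. ∎

*Proof of Theorem* 1(b). Fix $N$, and put $K=h_N\mathcal F$, $\theta=1/(4MN)$, and $\eta=\theta^2/(4M^2)$. Start with $V=\{0\}$ and repeat the following steps.

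1. Compute the orthogonal projection $\Pi$ onto $V^\perp$.
2. For each coordinate vector $e_q$ and each sign, call the algorithm of Definition 3.4 with $y=\pm\Pi e_q$ and $k=1/\eta$.
3. If some answer $v$ has $\langle y,v\rangle>\theta$, adjoin one such $v$ to $V$. Otherwise stop.

Each adjoined vector has Euclidean distance greater than $\theta$ from the preceding span. So at most $M$ vectors are adjoined. Their entries have $O(\log N)$ bits, and the procedure takes polynomial time.

At termination, every $x\in K$ has $\|\Pi x\|_\infty\le\theta+\eta\le2\theta$. Hence $\|\Pi x\|_1\le1/(2N)$.

We bound the dimension by the volume argument of [DPW13]. Lemma 6.1 gives an integer $1\le p\le D(N^c)+1$, where $c$ is a constant, and a linear space $U$ of dimension at most $p$. Every point of $K$ is within Euclidean distance $M\eta$ of $U$.

Suppose that $2p$ vectors are adjoined, and let $X$ be the matrix having them as columns. Then $2p\le M$. The product of the singular values of $X$ is the volume spanned by the columns, which exceeds $\theta^{2p}$.

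On the other hand, the columns have length at most 2, so every singular value is at most $2\sqrt M$. The columns also lie within $2M\eta$ of $U$. So $X$ is within operator norm $2M^{3/2}\eta$ of a matrix of rank at most $p$, and its $p$ smallest singular values are at most $2M^{3/2}\eta$. The product is therefore at most $(4M^2\eta)^p=\theta^{2p}$, a contradiction.

Lemma 6.4 now applies with $\rho(N)=2D(N^c)+2$. By Lemma 6.2, $\rho\cdot\log\preceq H$. Together with part (a), this proves the equality. ∎

## 7. GENERAL FAMILIES

### 7.1. *Necessity*

**LEMMA 7.1.** *Let $\mathcal F$ be nonempty, closed, and tame, and let $g$ be admissible. If* $\mathrm{BPP}/\!/g*\subseteq\text{S-net}[\mathcal F]$, *then $\mathcal F$ carries $g$.*

*Proof.* Choose $e$ with $g(m_j)\le m_{j+e}$ for all $j$. For an infinite binary sequence $z$, let

$$L_z=\{1^i0^{\,m_{j+e}-i}:\ j\ge0,\ 1\le i\le\lceil g(m_j)\rceil,\ z_i=1\}.$$

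Lemma 2.2 gives $L_z\in\mathrm{BPP}/\!/g*$: the block with index $j+e$ consists of the first $\lceil g(m_j)\rceil$ bits of $z$.

Fix a rational network with $s\ge1$ lines, and a polynomial time bound $T$ with nonnegative integer coefficients. Let $R$ be the set of pairs $(\vec\mu,z)$, with $\vec\mu\in\mathcal F^s$, such that this network with laws $\vec\mu$ recognizes $L_z$ in time $T$. By (1), $R$ is closed, and hence compact.

There are only countably many networks and time bounds. So for one of them, the projection $Z$ of $R$ on the second factor has fair-coin measure $q>0$. A compact relation between compact metric spaces has a Borel selection [Kec95]. Choose one, $z\mapsto\vec\mu(z)$, and let $P$ be the image of the normalized measure on $Z$.

Suppose that $\vec\mu(z)$ and $\vec\mu(z')$ are within distance $1/(4sT(m_{j+e}))$. By (1), $L_z$ and $L_{z'}$ agree at length $m_{j+e}$. So $z$ and $z'$ share their first $\lceil g(m_j)\rceil$ bits. A Borel set of that diameter therefore has $P$-measure at most $2^{-g(m_j)}/q$.

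Take $j=j(n)+1$. Then $m_j\le n^4$ and $g(m_j)\ge2g(n)$, and (2) follows. ∎

*Proof of Theorem* 1(c). If $g\preceq H$, apply part (a). Conversely, take $P$ from Lemma 7.1. The space $\mathcal F^s$ is covered by $2^{sH(n^c)}$ closed sets of diameter at most $n^{-c}$. Hence (2) gives $g(n)\le sH(n^c)$ for large $n$. ∎

*Proof of Corollary* 4.1. If $\mathcal F$ is finite dimensional, then $D$ is bounded, so $H\asymp\log$.

Otherwise, for every $r$, the family contains $r+1$ affinely independent laws. By tameness, their histograms are affinely independent at some resolution. Their projections on some $r$ cells then span a simplex with nonempty interior. So $D$ is unbounded.

The admissible function $g(n)=\max(1,D(n))\log n$ thus satisfies $g\asymp H$ and $g\not\preceq\log$. Theorem 1(b) and (c), applied to the coins, show that $\mathrm{BPP}/\!/g*\not\subseteq\mathrm{BPP}/\!/\log*$. ∎

### 7.2. *Sufficiency*

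We use the extractors of Guruswami, Umans, and Vadhan [GUV09, Theorem 1.5]. For positive integers $2\ell\le a$ and for $\varepsilon>0$, there is a map

$$\mathrm{Ext}:\{0,1\}^a\times\{0,1\}^{O(\log(a/\varepsilon))}\to\{0,1\}^\ell,$$

uniformly computable in polynomial time, with the following property. If no value of $X$ has probability above $2^{-2\ell}$, and $\omega$ is an independent uniform seed, then $\mathrm{Ext}(X,\omega)$ is within statistical distance $\varepsilon$ of uniform.

*Proof of Theorem* 2. Lemma 7.1 gives one direction. For the other, let $P$ satisfy (2). We extract an almost uniform infinite sequence from a random tuple $\vec\mu\sim P$. We then show that two tuples can encode any prescribed sequence. The levels are indexed by $j\ge j_1$, where $j_1\ge6$ is sufficiently large.

(1) *Rounding.* Choose resolutions $N_j=m_j^{c'}$, with $c'$ a constant, such that $2CN_j^{-\gamma}+1/N_j\le m_j^{-c}$. Let $M_j$ be the number of cells. Let $R_j$ be the least power of two that is at least $2^{j+1}sM_j$.

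Draw an independent offset $\theta_j$ uniformly from $\{0,1/R_j,\dots,1-1/R_j\}$. Let $X_j$ be a binary string, of fixed length $m_j^{O(1)}$, listing the integer parts of the $sM_j$ numbers

$$M_jN_j\,\mu_i(Q)+\theta_j. \tag{5}$$

For a fixed offset, tuples with the same $X_j$ have histograms within $1/N_j$. They therefore lie within distance $m_j^{-c}$. By (2), each value of $X_j$ has probability at most $2^{-g(m_j)}$.

Call $\theta_j$ *safe* if all the numbers (5) are at distance at least $1/R_j$ from the integers. Each number excludes at most two offsets, so $\theta_j$ is unsafe with probability at most $2^{-j}$. Given a safe offset, a sampling machine computes $X_j$ with probability $0.99$ in time $m_j^{O(1)}$. It does so by estimating every mass to within $1/(2M_jN_jR_j)$.

(2) *Extraction.* Put $\ell_j=\lfloor g(m_j)/4\rfloor$. Let $Y_j=\mathrm{Ext}(X_j,\omega_j)$, with output length $\ell_j$, error $2^{-j}$, and an independent seed $\omega_j$ of $O(2^j)$ bits.

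Since $g(m_{i+1})\ge2g(m_i)$, the earlier output $Y_{<j}$ has at most $g(m_j)/4$ bits. Its values of probability below $2^{-j-g(m_j)/4}$ have total probability at most $2^{-j}$. Conditioned on any other value of $Y_{<j}$, each value of $X_j$ has probability at most

$$2^{\,j-3g(m_j)/4}\le2^{-2\ell_j},$$

because $j\le2^j/4\le g(m_j)/4$.

Appending $Y_j$ therefore increases the distance from uniform by at most $2\cdot2^{-j}$. So every finite prefix of $Y=Y_{j_1}Y_{j_1+1}\cdots$ is within $1/16$ of uniform.

(3) *Reaching every sequence.* All offsets are safe with probability at least $31/32$. By Lusin's theorem, there is a compact set $G$ of triples $\zeta=(\vec\mu,(\theta_j),(\omega_j))$, of probability at least $3/4$, on which all offsets are safe and $Y$ is continuous.

The image $Y(G)$ is compact, so its measure is the limit of the measures of its sets of finite prefixes. Its fair-coin measure is thus at least $3/4-1/16>1/2$. For any sequence $z$, the sets $Y(G)$ and $z\oplus Y(G)$ must intersect. Hence

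$$z=Y(\zeta)\oplus Y(\zeta')\quad\text{for some }\zeta,\zeta'\in G. \tag{6}$$

(4) *The network.* Let $L\in\mathrm{BPP}/\!/g*$ have advice $a_n$. By admissibility, there is an $e$ with $|a_{m_{j-e}}|<\ell_j$ for all large $j$. For these $j$, let block $j$ of $z$ be $a_{m_{j-e}}10\cdots0$, of length $\ell_j$. Fill the earlier blocks with zeros, and choose $\zeta,\zeta'$ as in (6).

Use $2s$ lines for the two tuples of laws. The remaining data at level $j$ are $\ell_j$, two offsets, and two seeds. They occupy at most $2^{j+e'}$ bits, for a constant $e'$. Store them as block $j+e'$ in one further line, by Lemma 6.3 applied to the coins.

A sampling machine now recovers block $j$ of $z$ with probability at least $0.97$, in time $m_j^{O(1)}$. We conclude as in the proof of Theorem 1(a). ∎

## 8. PARTICULAR KINDS OF NOISE

This section proves Theorem 3. Entropy estimates for analytic functions are classical [KT59], and Gaussian mixtures are treated by moment methods in [GvdV01, MWY24]. We claim no novelty for the estimates, but prove them in the form needed here.

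### 8.1. *Gaussian Blur*

Let $\mu_x$ be the law of $\sigma(x+\tau Z)$. The map $x\mapsto\mu_x$ is Lipschitz, and $\mathcal F$ consists of all mixtures of these laws over $x\in[0,1]^d$. So $\mathcal F$ is compact and convex.

Each factor of the product law $\mu_x$ has atoms at 0 and 1, and a uniformly Lipschitz density between them. Hence $\mathcal F$ is tame. It is also effective. A linear functional is maximized at some $\mu_x$, so it suffices to search a grid of values of $x$, computing the Gaussian integrals numerically. By Theorem 1(b), only the entropy remains to be determined.

*Upper bound.* In one dimension, the density of $N(x,\tau^2)$ relative to $N(0,\tau^2)$ is

$$\sum_{i\ge0}(x/\tau)^i\,\mathrm{He}_i(y/\tau)/i!.$$

The Hermite polynomial $\mathrm{He}_i$ has Gaussian $L^2$ norm $\sqrt{i!}$. Thus $N(x,\tau^2)=\sum x^i\nu_i$, with $\|\nu_i\|\le\tau^{-i}/\sqrt{i!}$.

Take products, apply $\sigma$, and average over $X$. Every member of $\mathcal F$ becomes a series in fixed measures of summable norms, whose coefficients are moments of $X$ and so lie in $[0,1]$. The terms having some index at least $k$ have total norm $2^{-\Omega(k\log k)}$.

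Choose $k=O(\log n/\log\log n)$ to make this at most $1/(4n)$, and round the other $k^d$ coefficients to $O(\log n)$ bits. This gives $H(n)=O(k^d\log n)$.

*Lower bound.* Let $k\ge2$ and $\Gamma=\{0,1/k,\dots,(k-1)/k\}^d$. We claim that every signed combination $\nu=\sum_{x\in\Gamma}c_x\mu_x$ satisfies

$$\max_x|c_x|\le k^{Bk}\|\nu\|, \tag{7}$$

where $B\ge1$ depends only on $d$ and $\tau$.

On $(0,1)^d$, the density of $\nu$ is

$$(2\pi\tau^2)^{-d/2}e^{-|y|^2/(2\tau^2)}\,q(t_1,\dots,t_d),\qquad t_l=e^{y_l/(k\tau^2)}.$$

Here $q$ is a polynomial of degree less than $k$ in each variable, with coefficients $c_xe^{-|x|^2/(2\tau^2)}$. Both Gaussian factors are bounded below by positive constants.

By averaging, there is a $u\in(0,1/k)^d$ such that $|q|=O(k^d\|\nu\|)$ at all points $y\in u+\Gamma$. In each variable, the corresponding nodes $t_l$ are bounded by a constant and are at least $1/(k^2\tau^2)$ apart. Their Lagrange basis polynomials thus have coefficients of size $k^{O(k)}$. Interpolation in each of the $d$ variables proves (7).

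Now take $k=\lfloor\log n/(B\log\log n)\rfloor$, so that $k^{Bk}\le n$. Mixtures over $\Gamma$ whose weights are multiples of $1/n$ are then at mutual distance at least $n^{-2}$. There are at least $(n/k^d)^{k^d-1}$ of them. Hence $H(2n^2)=\Omega(k^d\log n)$, and part (a) follows. ∎

### 8.2. *Analytic Densities*

For an integer $A\ge4$, let $\mathcal F_A$ consist of the densities with

$$\|\partial^\alpha f\|_\infty\le A^{|\alpha|+1}|\alpha|!\quad\text{for every multi-index }\alpha.$$

These families are convex and tame, and they are closed by the Arzelà–Ascoli theorem. Their increasing union is the set of analytic densities. A network has finitely many lines, so it suffices to treat each $\mathcal F_A$.

Cut the cube into a constant number of dyadic subcubes of side at most $1/(2Ad)$. On each of them, the Taylor polynomial of degree less than $k$ has error at most $A2^{-k}$. Take $k=\lceil\log(2AN)\rceil$. The histograms of the piecewise monomials are $O(\log^dN)$ rational vectors, computable in polynomial time. Lemma 6.4 gives the upper bound.

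For the lower bound, put $K=\lfloor\frac12\log n\rfloor$ and consider

$$f(x)=1+\sum_{\kappa\in\{1,\dots,K\}^d}c_\kappa\prod_{l=1}^d\cos(\pi\kappa_lx_l),\qquad|c_\kappa|\le1/n.$$

For large $n$, every derivative of order $i\ge0$ of the sum is bounded by

$$K^d(\pi K)^i/n\le\pi^i\,i!\,K^de^K/n\le\pi^i\,i!.$$

So $f$ is a density in $\mathcal F_A$. Orthogonality gives $|c_\kappa-c'_\kappa|\le2^d\|f-f'\|$. Taking the coefficients to be multiples of $n^{-2}$, we obtain $H(2^{d+1}n^2)\ge K^d\log n$. Theorem 1(a) completes part (b). ∎

### 8.3. *Every Admissible Bound Occurs*

Let $\rho(n)=g(n)/\log n$. Let $n_k$ be the least $n\ge2$ with $\rho(n)\ge k$, or $\infty$ if there is none. Take for $\mathcal F$ the densities

$$1+\sum_{k\ge1}c_k\cos(\pi kx),\qquad|c_k|\le\varepsilon_k=\frac1{4k^{p+2}n_k}.$$

This family is compact and convex. Its members are $C^p$ with uniformly bounded derivatives, so it is tame.

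If $k>\rho(N)$, then $n_k>N$. These terms therefore have total norm at most $1/(3N)$. Given the hint $\lfloor\rho(N)\rfloor$, compute the histogram of the constant 1 exactly, and the histograms of the first $\lfloor\rho(N)\rfloor$ cosines to within $1/(6N)$. Since $\sum\varepsilon_k\le1$, Lemma 6.4 applies. It gives $\text{S-net}[\mathcal F]\subseteq\mathrm{BPP}/\!/g*$ and $H\preceq g$.

Conversely, if $k\le\rho(n)$, then $\varepsilon_k\ge n^{-c}$ for a constant $c$. Let these coefficients range over multiples of $n^{-c-1}$, and set the others to zero. Orthogonality gives $H(4n^{c+1})\ge\lfloor\rho(n)\rfloor\log n$. Thus $H\asymp g$, and Theorem 1(a) completes part (c). ∎
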